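\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\title{Smoothed Analysis of Value Iteration\\ for Finite-Horizon Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value iteration evaluates a two-player game on a weighted graph one move at a time. Max-product belief propagation for bipartite matching is a recursion of this form. In general the iterates can oscillate with superpolynomial period, and computing the iterate at a time given in binary is PSPACE-hard even if all weights are zero.

We prove that random weights remove this behavior. Take any deterministic turn-based game with $n$ vertices, $m$ edges, and terminal payoffs in $[0,1]$ that are fixed in advance. Draw the edge weights independently from densities on $[0,1]$ bounded by $\phi$. With probability $1-O(n^5m^4\phi^2\log^2 t/t)$, the undamped iteration is exactly periodic from step $t$ on, up to a linear drift, and the period of each vertex is at most $n$. Hence exact values and optimal moves for any horizon can be computed with a smoothed polynomial number of arithmetic operations, independent of the horizon. The dependence of the tail bound on $t$ is optimal up to the logarithmic factor. If the terminal payoffs may be chosen after the weights, periodicity can take exponentially long to set in.
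\end{abstract}

\section{Value Iteration}

Two players, Max and Min, move a token along the edges of a directed graph. The owner of the current vertex picks the next edge. After $H$ moves, Min pays Max the total weight of the edges used plus a terminal payoff $g_u$ for the final vertex $u$. The value $x^H_v$ of the game started at $v$ is given by $x^0=g$ and
\begin{equation}\label{eq:vi}
x_v^{t+1}=
\begin{cases}
\max_{e=(v,u)}\,(w_e+x_u^t) & \text{if Max owns $v$,}\\
\min_{e=(v,u)}\,(w_e+x_u^t) & \text{if Min owns $v$.}
\end{cases}
\end{equation}
This recursion is called value iteration or backward induction. It underlies the algorithm of Zwick and Paterson for mean-payoff games~\cite{ZP}, and such min-max recursions are a standard model of discrete event systems~\cite{Gun}.

The iterates grow linearly, and what remains after subtracting the linear part need not converge. The natural substitute for convergence is periodicity. The time until it sets in is called the \emph{transient}. If the transient and the periods are short, then a few iterations determine the game for every horizon.

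In the worst case this fails badly. With zero weights and $g\in\{0,1\}^V$, recursion~\eqref{eq:vi} is an arbitrary network of AND and OR gates. Deciding whether $x_v^H=1$, for $H$ given in binary, is then the problem of solving a punctual reachability game, which is PSPACE-hard~\cite{ABT}. So there is not even an algorithm that is pseudo-polynomial in the weights, unless $\mathrm P=\mathrm{PSPACE}$. A Max vertex with edges into cycles of distinct prime lengths shows that a single coordinate can have superpolynomial period.

\subsection{Belief Propagation and Mean-Payoff Games}

Our starting point is the smoothed analysis of belief propagation (BP) by Brunsch, Cornelissen, Manthey, and R\"oglin~\cite{BCMR}. They bound the number of iterations of BP for matching and min-cost flow with random weights. For flows, they prove an isolation lemma that does not depend on the capacities, that is, on how often an edge can be used.

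In scalar form, BP for bipartite matching~\cite{BSS} updates its messages by $m_{i\to j}\leftarrow\max_{k\ne j}(w_{ik}-m_{k\to i})$. Negating the messages sent by one side of the graph turns this into an instance of~\eqref{eq:vi}; see W\"astlund~\cite{Was} for the underlying game. This instance is special, because the time until the estimates are correct is bounded in terms of the gap between the two best matchings. We ask whether random weights make the undamped recursion settle quickly on \emph{every} game graph. The horizon then plays the part of the capacities, as a play may use an edge exponentially often.

For one player and a strongly connected graph, the approach through gaps works. The transient is bounded in terms of the difference between the two best cycle means, simultaneously for all bounded terminal payoffs~\cite{HA}.

For two players, smoothed bounds are known for the \emph{infinite} horizon. The question goes back to Boros et al.~\cite{BEF}. Loff and Skomra~\cite{LS24} solved discounted and mean-payoff games on ergodic graphs in smoothed polynomial time. Asadi, Chatterjee, and Luo~\cite{ACL} and Loff and Skomra~\cite{LS26} recently extended this to arbitrary graphs. The latter paper also treats value iteration, using the averaging schemes of Krasnoselskii--Mann and Halpern.

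Solving the mean-payoff game does not solve the finite-horizon game. It determines $x_v^H$ only up to an additive $O(n)$. Moreover, the best first move can depend on $H$ for arbitrarily large $H$, even with random weights. This happens, for instance, if Max can enter a cycle of length two at either vertex and only one of the two has a high terminal payoff. To our knowledge, no smoothed bound was known for the transient of~\eqref{eq:vi} with two players, or for solving games with a binary horizon.

\subsection{Smoothed Analysis}

Smoothed analysis~\cite{ST} studies algorithms on adversarial inputs that are subject to random noise. We use the model of Beier and V\"ocking~\cite{BV}, which is also the one in~\cite{BCMR}. It has a parameter $\phi\ge1$.
\begin{itemize}
\item An adversary fixes the graph, the owners of the vertices, the terminal payoffs $g\in[0,1]^V$, and a density $f_e\colon[0,1]\to[0,\phi]$ for each edge $e$.
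\item Afterwards, each weight $w_e$ is drawn from $f_e$, independently of the others.
\end{itemize}
For example, the adversary can prescribe every weight up to uniform noise of width $1/\phi$.

\subsection{Our Results}

With probability one, each vertex $v$ has a unique optimal cycle $C_v$ in the mean-payoff game (Section~\ref{sec:def}). We define the transient $\tau$ as the least $t$ such that
\begin{equation}\label{eq:periodic}
x_v^{s+|C_v|}=x_v^s+w(C_v)\qquad\text{for all $v\in V$ and all $s\ge t$,}
\end{equation}
and put $\tau=\infty$ if there is none. Our main result, Theorem~\ref{thm:main}, is that in the model above
\[
\Prob(\tau>t)=O\!\left(\frac{n^5m^4\phi^2\log^2 t}{t}\right)
\]
on every game graph with $n$ vertices and $m$ edges. The iteration is not damped or otherwise modified, and~\eqref{eq:periodic} is an exact identity.

Periodicity can be detected and certified. Therefore exact values and optimal moves for any horizon can be found with a smoothed polynomial number of arithmetic operations (Theorem~\ref{thm:algo}). This contrasts with binary optimization problems, where smoothed polynomial complexity implies a randomized pseudo-polynomial algorithm~\cite{BV}. We also obtain a turnpike theorem: some optimal play stays on a single cycle except for its first $n^2$ and its last $\tau$ moves (Corollary~\ref{cor:turnpike}).

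Section~\ref{sec:lower} contains two lower bounds. The tail can be $\Omega(n\phi/t)$ for $\phi\ge4$ and $t\ge n\phi$, so the expected transient can be infinite. More importantly, there are instances with $\phi=O(n^3)$ for which, with high probability, \emph{some} terminal payoff has transient $2^{\Omega(n)}$. Thus the main theorem cannot be proved by bounding $\tau$ in terms of a gap or a condition number of the weights alone.

Our proof compares two different runs instead. We show that extending the horizon by $|C_v|$ moves changes $x_v^t$, apart from the drift, by no more than a small change of the weights outside $C_v$ does (Lemma~\ref{lem:trade}). We also show that the expected effect of such a change is polynomially bounded, independently of $t$ (Lemma~\ref{lem:sens}). Together, these facts halve the error in~\eqref{eq:periodic} in polynomially many steps, and a small enough error must be zero.

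We have not optimized the exponents. Our theorem needs independent edge weights, so it does not contain the bounds of~\cite{BCMR}, where several edges of the game graph share a weight. It also does not cover chance moves.

\section{Definitions and Problem Statement}\label{sec:def}

\subsection{Finite-Horizon Games}

A \emph{game graph} is a directed graph $G=(V,E)$ in which every vertex is owned by Max or Min and has an outgoing edge. Loops and parallel edges are allowed. Let $n=|V|$ and $m=|E|$. A \emph{cycle} is a simple directed cycle, viewed as a set of edges. Its weight is $w(C)=\sum_{e\in C}w_e$, and its \emph{mean} is $w(C)/|C|$. We write $\one_F$ for the incidence vector of $F\subseteq E$.

The terminal payoffs $g\in[0,1]^V$ are fixed until Section~\ref{sec:adaptive}. For $w\in\mathbb R^E$, let $x^t(w)$ be given by~\eqref{eq:vi}. We omit $w$ when it is the vector of random weights. Each $x^t_v(w)$ is nondecreasing in every weight. An edge $e=(v,u)$ is \emph{optimal in step $t$} if $x_v^{t+1}=w_e+x_u^t$. To \emph{solve} the game with horizon $H$ means to compute $x^H$ and, for each vertex, an edge that is optimal in step $H-1$.

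\subsection{Mean Payoff}

A \emph{canonical pair} for $w$ consists of vectors $\lambda,b\in\mathbb R^V$ such that every Max vertex $v$ satisfies
\[
\lambda_v=\max_{(v,u)\in E}\lambda_u
\quad\text{and}\quad
\lambda_v+b_v=\max\{w_e+b_u\mid e=(v,u)\in E,\ \lambda_u=\lambda_v\},
\]
and every Min vertex satisfies the same equations with minima. It is classical that a canonical pair exists for every $w\in\mathbb R^E$~\cite{Koh,GKK}.

We call $\lambda_v$ the \emph{rate} of $v$. A \emph{class} is a maximal set of vertices with the same rate. An edge $e=(v,u)$ is \emph{internal} if $\lambda_u=\lambda_v$. Its \emph{slack} is then $\sigma_e=w_e-\lambda_v+b_u-b_v$, and it is \emph{tight} if $\sigma_e=0$. Slacks are nonpositive at Max vertices and nonnegative at Min vertices. Every vertex has a tight outgoing edge, and following tight edges from $v$ leads to a cycle of mean $\lambda_v$. The next estimate is standard~\cite{ZP}.

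\begin{lemma}\label{lem:linear}
If all weights lie in an interval of length $2$, then $|x_v^t(w)-t\lambda_v|\le2n$ for all $v$ and $t$.
\end{lemma}

\begin{proof}
Let Min use only tight edges. Then the rate never increases during a play from $v$. Each cycle in the play consists of internal edges of nonpositive slack, so its mean is at most $\lambda_v$. The play decomposes into cycles and at most $n-1$ further edges, each of weight at most $\lambda_v+2$. Hence $x_v^t\le t\lambda_v+2(n-1)+1$. The lower bound is symmetric.
\end{proof}

The same argument gives $\lambda_v=\lim_t x^t_v(w)/t$ for all real weights. So $\lambda_v(w)$ is well defined, continuous, and nondecreasing in every weight. Since it is always the mean of a cycle, it is piecewise linear on every line, with finitely many pieces.

We call $w$ \emph{generic} if its entries are linearly independent over $\mathbb Q$. This holds with probability one. Distinct cycles then have distinct means, and we let $C_v$ be the cycle of mean $\lambda_v$. It is the only cycle of tight edges in the class of $v$.

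\section{Isolation Lemma for Two-Player Games}\label{sec:iso}

\subsection{Optimal Cycles}

We call $w$ \emph{$\eps$-isolated} if it is generic and has the following two properties.
\begin{enumerate}[(i)]
\item Any two distinct rates differ by more than $3\eps$.
\item If $\|w'-w\|_\infty\le\eps$, then $\lambda_v(w')=w'(C_v)/|C_v|$ for all $v$, where $C_v$ is the cycle for $w$.
\end{enumerate}
Every such $w'$ then has the same classes as $w$, and its distinct rates differ by more than $\eps$.

The following lemma concerns only the infinite horizon, the setting of~\cite{LS24,ACL,LS26}, and we claim no novelty for it. Claim~\ref{cla:bias} is a case of the generic uniqueness of the bias~\cite{AGH}, and the treatment of the slacks follows the idea of~\cite{LS24}. We give a full proof of the form that we need.

\begin{lemma}\label{lem:iso}
For every $\eps>0$, the probability that $w$ is not $\eps$-isolated is at most $11n^2m\phi\eps$.
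\end{lemma}

\begin{proof}
We assume that $w$ is generic and begin with the rates.

\begin{claim}\label{cla:gap}
The probability that two distinct rates differ by at most $\gamma$ is at most $n^2m\phi\gamma$.
\end{claim}

\begin{proof}
Suppose that $\lambda_v<\lambda_u\le\lambda_v+\gamma$. Replacing $u$ by a vertex of $C_u$, we may assume that $u$ is the tail of an edge $e\in C_u$. The strategy of Min in the proof of Lemma~\ref{lem:linear} keeps every play from $v$ away from $u$. So raising $w_e$ does not change $\lambda_v$. Hence $\lambda_v$ equals the rate $\theta_v$ that $v$ has for $w_e=1$, and $\theta_v$ depends only on the other weights.

Now fix $e$, $v$, and the other weights, and view $\lambda_u$ as a function of $w_e$. It is nondecreasing. At each generic point with $e\in C_u$, its slope is $1/|C_u|\ge1/n$. Those of these points at which $\lambda_u\in(\theta_v,\theta_v+\gamma]$ therefore form a set of measure at most $n\gamma$. We multiply by $\phi$ and sum over $e$ and $v$.
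\end{proof}

\begin{claim}\label{cla:bias}
In any game graph with generic weights, the vector $b$ of a canonical pair is unique up to an additive constant on each class.
\end{claim}

\begin{proof}
Let $b$ and $b'$ be two such vectors, and let $A$ be the set of maximizers of $b-b'$ within one class. At $v\in A$, choose an edge $(v,u)$ that is tight for $b$ if Max owns $v$, and tight for $b'$ otherwise. Then $b_v-b'_v\le b_u-b'_u$. So $u\in A$, and the edge is tight for both vectors. It follows that $A$ contains a cycle of tight edges, which must be the cycle of the class. By symmetry, the set of minimizers contains this cycle too. Thus $b-b'$ is constant on the class.
\end{proof}

Let $\pi$ consist of one tight edge out of each vertex. If $e=(v,u)\notin\pi$ is internal, then $(\lambda,b)$ is also a canonical pair for the game graph $G-e$. By Claim~\ref{cla:bias} for $G-e$, the number $\lambda_v+b_v-b_u$ is determined by the weights other than $w_e$. So $|\sigma_e|\le4n\eps$ requires $w_e$ to fall into an interval of length $8n\eps$ that is determined by the other weights. Together with Claim~\ref{cla:gap}, this shows that, except with probability $3n^2m\phi\eps+8nm\phi\eps$, property~(i) holds and $|\sigma_e|>4n\eps$ for all internal $e\notin\pi$.

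We deduce~(ii). Let $\|w'-w\|_\infty\le\eps$, and put $\lambda'_v=w'(C_v)/|C_v|$. In each class, fix a root $r$ on its cycle. For $v$ in this class, let $b'_v$ be $b_r$ plus the sum of $w'_e-\lambda'_v$ along the path from $v$ to $r$ in $\pi$. All edges of $\pi$ are then tight for $(\lambda',b')$. We have $\|\lambda'-\lambda\|_\infty\le\eps$ and $\|b'-b\|_\infty\le2(n-1)\eps$. So the rates keep their order, and each slack changes by less than $4n\eps$. The slacks outside $\pi$ keep their signs, and $(\lambda',b')$ is a canonical pair for $w'$.
\end{proof}

\subsection{Finite Horizons}

Changing the weights by $\rho$ can change $x_v^t$ by $t\rho$. We show that the factor $t$ disappears on average if the weights on $C_v$ are left alone. For generic $w$ and $\rho>0$, let
\[
S_v(t,\rho)=x_v^t\bigl(w+\rho\one_{E\setminus C_v}\bigr)-x_v^t\bigl(w-\rho\one_{E\setminus C_v}\bigr)\ \ge\ 0 .
\]
The difficulty is that $C_v$ depends on $w$ and has exponentially many possible values. The next lemma shows that few of them occur when a single weight varies.

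\begin{lemma}\label{lem:break}
Fix a vertex $v$ and an edge $e$. Let $B$ be the number of breakpoints of $\lambda_v$ as a function of $w_e\in(0,1)$. Then $\Ex B\le\frac{11}{2}n^2m\phi$, where the expectation is over the other weights.
\end{lemma}

\begin{proof}
Given the other weights, let $q(\eta)$ be the measure of the set of $w_e\in[0,1]$ for which $w$ is not $\eta$-isolated. By~(ii), this set contains all points of $[0,1]$ at distance less than $\eta$ from a breakpoint. Hence $\liminf_{\eta\to0}q(\eta)/\eta\ge2B$. Lemma~\ref{lem:iso}, applied with the uniform density in place of $f_e$, gives $\Ex q(\eta)\le11n^2m\phi\eta$. Fatou's lemma completes the proof.
\end{proof}

\begin{lemma}\label{lem:sens}
Let $0<\rho\le\eps\le1/2$, and let $I$ be the indicator of the event that $w$ is $\eps$-isolated. For every vertex $v$ and every $t$, we have
$\Ex\bigl[I\cdot S_v(t,\rho)\bigr]\le56\,n^3m^2\phi^2\rho$.
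\end{lemma}

\begin{proof}
Order the edges. For a cycle $C$ and an edge $e\notin C$, define $d^{C,e}\in\mathbb R^E$ to be zero on $C\cup\{e\}$, to be $+\rho$ on the other edges before $e$, and to be $-\rho$ on the other edges after $e$. Raising one weight at a time gives, with $C=C_v$,
\begin{equation}\label{eq:hybrid}
S_v(t,\rho)=\sum_{e\notin C}\Bigl(x_v^t\bigl(w+d^{C,e}+\rho\one_{\{e\}}\bigr)-x_v^t\bigl(w+d^{C,e}-\rho\one_{\{e\}}\bigr)\Bigr).
\end{equation}

Fix $e$ and generic values of the other weights. Write $w[a]$ for the weight vector with $w_e=a$. For a cycle $C$ that avoids $e$, let $A_C$ be the set of $a\in[0,1]$ such that $w[a]$ is $\eps$-isolated and has $C_v=C$. The mean of $C$ does not depend on $a$, so
\[
h_C(a)=x_v^t\bigl(w[a]+d^{C,e}\bigr)-t\cdot\frac{w(C)}{|C|}
\]
is nondecreasing on $\mathbb R$. Let $\bar h_C$ be this function truncated to $[-2n,2n]$.

Let $a\in A_C$. The vectors $w[a\pm\rho]+d^{C,e}$ are within distance $\eps$ of $w[a]$ and agree with it on $C$. By~(ii), they give $v$ the rate $w(C)/|C|$. Their entries lie in $[-\frac12,\frac32]$, so Lemma~\ref{lem:linear} yields $h_C(a\pm\rho)=\bar h_C(a\pm\rho)$. Since $\bar h_C$ is nondecreasing and rises by at most $4n$ in total,
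\[
\int_{A_C}\bigl(h_C(a+\rho)-h_C(a-\rho)\bigr)f_e(a)\,da
\le\phi\int_{\mathbb R}\bigl(\bar h_C(a+\rho)-\bar h_C(a-\rho)\bigr)\,da
\le8n\phi\rho .
\]

It remains to count the cycles with $A_C\neq\emptyset$. Near a point of $A_C$, the function $a\mapsto\lambda_v(w[a])$ is constant and equal to the mean of $C$. Different cycles give different constants, so there is a breakpoint between any two points that belong to different cycles. The number of cycles is thus at most $B+1$, and $\Ex[B+1]\le7n^2m\phi$ by Lemma~\ref{lem:break}. Summing over the $m$ edges in~\eqref{eq:hybrid} gives the bound $m\cdot7n^2m\phi\cdot8n\phi\rho$.
\end{proof}

\section{Upper Tail Bounds}\label{sec:upper}

\subsection{Trading Time for Weight}

The arguments in this subsection are deterministic. Let $w\in[0,1]^E$ be $\eps$-isolated, with $\eps\le1/2$. We measure the failure of~\eqref{eq:periodic} at time $t$ by the \emph{defect}
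\[
D_t=\max_{v\in V}\,\bigl|x_v^{t+|C_v|}-x_v^t-w(C_v)\bigr| .
\]
Lemma~\ref{lem:linear} gives $D_t\le4n$ for all $t$.

\begin{lemma}\label{lem:decouple}
Let $t\ge6n/\eps$ and $\|w'-w\|_\infty\le\eps$. Then every edge that is optimal in step $t$ for $w'$ is internal. Moreover, $D_{t+1}\le D_t$.
\end{lemma}

\begin{proof}
Write $\lambda'=\lambda(w')$. Let $e=(v,u)$ be an edge that is not internal, and suppose by symmetry that Max owns $v$. Then $\lambda'_u<\lambda'_v-\eps$. By Lemma~\ref{lem:linear} and $t\eps\ge4n+2$,
\[
w'_e+x_u^t(w')<(\lambda'_v+2)+t(\lambda'_v-\eps)+2n\le(t+1)\lambda'_v-2n\le x_v^{t+1}(w').
\]
So $e$ is not optimal. On a class with cycle $C$, the vectors $x^t$ and $x^{t+|C|}-w(C)$ are therefore both updated by~\eqref{eq:vi} restricted to the edges of that class. This update does not increase distances in the maximum norm.
\end{proof}

The next lemma is the main step. It says that a bonus of $\rho$ for each move outside $C_v$ is worth at least as much as $|C_v|$ additional moves. The bonus that is needed is proportional to the current defect.

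\begin{lemma}\label{lem:trade}
Let $s\ge6n/\eps$ and $0<\rho\le\eps$. Let $K$ be a positive integer with $D_s\le K\rho$, and let $t\ge s+Kn$. Then every vertex $v$ satisfies, with $C=C_v$,
\[
x_v^t\bigl(w-\rho\one_{E\setminus C}\bigr)\ \le\ x_v^{t+|C|}(w)-w(C)\ \le\ x_v^t\bigl(w+\rho\one_{E\setminus C}\bigr).
\]
In particular, $D_t\le\max_v S_v(t,\rho)$.
\end{lemma}

\begin{proof}
We prove the right inequality. The left one follows by exchanging the players. Put $\ell=|C|$ and $w^+=w+\rho\one_{E\setminus C}$, and define
\[
y^r=x^r(w^+),\qquad z^r=x^{r+\ell}(w)-w(C).
\]
These sequences satisfy~\eqref{eq:vi} with weights $w^+$ and $w$, respectively. By monotonicity, $y^r\ge x^r$.

We construct a walk $v=v_t,v_{t-1},\dots,v_s$ with edges $e_r=(v_r,v_{r-1})$. If Max owns $v_r$, then $e_r$ attains the maximum that defines $z^r_{v_r}$. If Min owns $v_r$, then $e_r$ attains the minimum that defines $y^r_{v_r}$. In both cases,
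\begin{equation}\label{eq:two}
z^r_{v_r}\le w_{e_r}+z^{r-1}_{v_{r-1}}
\qquad\text{and}\qquad
y^r_{v_r}\ge w^+_{e_r}+y^{r-1}_{v_{r-1}} .
\end{equation}
Let $a_r=z^r_{v_r}-y^r_{v_r}$. We have to show that $a_t\le0$. By~\eqref{eq:two}, $a_r\le a_{r-1}$ always holds, and $a_r\le a_{r-1}-\rho$ if $e_r\notin C$.

Suppose first that at least $K$ steps of the walk are outside $C$. By Lemma~\ref{lem:decouple}, the walk stays in the class of $v$. Hence $a_s\le z^s_{v_s}-x^s_{v_s}\le D_s$, and $a_t\le D_s-K\rho\le0$.

Otherwise, the steps outside $C$ split the remaining steps into at most $K$ stretches. These contain at least $Kn-(K-1)>K(\ell-1)$ steps in total, so one of them has at least $\ell$ steps. Thus, for some $r$, the walk goes once around $C$ from $v_r$ to $v_{r-\ell}=v_r$. Adding the first inequality of~\eqref{eq:two} along this round gives
\[
z^r_{v_r}\le w(C)+z^{r-\ell}_{v_r}=x^r_{v_r}\le y^r_{v_r}.
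\]
So $a_t\le a_r\le0$.

The last statement follows because $x_v^t(w)$ lies between the same two bounds.
\end{proof}

\subsection{The Transient}

\begin{theorem}\label{thm:main}
Fix a game graph and terminal payoffs $g\in[0,1]^V$. Let the weights be independent, with densities on $[0,1]$ bounded by $\phi$. Then, for all $t\ge2$,
\[
\Prob(\tau>t)=O\!\left(\frac{n^5m^4\phi^2\log^2t}{t}\right).
\]
The implied constant is absolute.
\end{theorem}

\begin{proof}
Let $J=\lceil(m+1)\log_2(5t)\rceil$ and $K=\lfloor t/(3nJ)\rfloor$. If $K<8n$, then $t=O(n^2m\log t)$, and the bound is trivial. So let $K\ge8n$, and put
\[
\eps=\frac{4n}{K},\qquad \rho_j=2^{-j}\eps,\qquad t_j=2K+jKn\qquad(0\le j\le J).
\]
Then $\eps\le1/2$ and $6n/\eps\le t_0\le t_J\le t$. Consider the following events.
\begin{enumerate}[(a)]
\item The weights are $\eps$-isolated.
\item $S_v(t_{j+1},\rho_j)\le K\rho_j/2$ for all $v\in V$ and $0\le j<J$.
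\item $|k\cdot w+g_u-g_{u'}|>4n2^{-J}$ for all $u,u'\in V$ and all nonzero $k\in\mathbb Z^E$ with $\|k\|_\infty\le2t$.
\end{enumerate}
By Lemma~\ref{lem:iso}, (a) fails with probability at most $44n^3m\phi/K$. By Lemma~\ref{lem:sens} and Markov's inequality, the probability that (a) holds and (b) fails is at most $112n^4m^2\phi^2J/K$. For a nonzero integer vector $k$, the density of $k\cdot w$ is at most $\phi$. So (c) fails with probability at most $n^2(5t)^m\cdot8n\phi2^{-J}\le2n^3\phi/t$. The sum of these three bounds is $O(n^5m^2\phi^2J^2/t)$, as required.

Assume that all three events occur. We have $D_{t_0}\le4n=K\rho_0$. If $D_{t_j}\le K\rho_j$, then Lemma~\ref{lem:trade} and~(b) give $D_{t_{j+1}}\le K\rho_{j+1}$. By induction, $D_s\le4n2^{-J}$ for $s=t_J$.

We claim that $D_s=0$. Fix $v$. The number $x_v^{s+|C_v|}$ is the payoff of a walk from $v$ to some vertex $u$, and $x_v^s$ is the payoff of a walk from $v$ to some vertex $u'$. Hence
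\[
x_v^{s+|C_v|}-x_v^s-w(C_v)=k\cdot w+g_u-g_{u'},
\]
where $k$ counts the edges of the first walk minus those of the second walk and of $C_v$. We have $\|k\|_\infty\le s+n\le2t$, so (c) forces $k=0$. The last vertex of a walk from $v$ is determined by the differences between the in-degrees and out-degrees of its edge multiset, and adding a cycle does not change these differences. Thus $u=u'$, and the displayed expression is zero.

By Lemma~\ref{lem:decouple}, the defect stays zero after time $s$. So $\tau\le s\le t$.
\end{proof}

\subsection{Finite-Horizon Games}

Theorem~\ref{thm:main} has a structural and an algorithmic consequence. Both use the following observation for generic $w$ with $\tau<\infty$. For $s\ge\tau$, whether an internal edge out of $v$ is optimal in step $s$ depends only on $s$ modulo $|C_v|$. For large $s$, all optimal edges are internal by Lemma~\ref{lem:linear}. So every vertex has an optimal internal edge in every step $s\ge\tau$.

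\begin{corollary}\label{cor:turnpike}
With probability one, the following holds for every start vertex $v$ and every horizon $H$. There are optimal strategies under which all moves, except possibly the first $n^2$ and the last $\tau$, are on the cycle $C_v$.
\end{corollary}

\begin{proof}
Let $\ell=|C_v|$. For each vertex $u$ in the class of $v$ and each residue of $s$ modulo $\ell$, fix an internal edge that is optimal in the steps $s\ge\tau$ with that residue. Use these edges in the first $H-\tau$ moves. They define a map on at most $n\ell\le n^2$ pairs $(u,s\bmod\ell)$, so within $n^2$ moves the play enters a periodic orbit of this map. The orbit is a closed walk whose length $q$ is a multiple of $\ell$. By~\eqref{eq:periodic}, its weight is $(q/\ell)\,w(C_v)$. Since $w$ is generic, the walk uses only edges of $C_v$.
\end{proof}

In the next theorem, arithmetic operations and comparisons have unit cost. This includes division of the horizon with remainder.

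\begin{theorem}\label{thm:algo}
There is an algorithm that solves every finite-horizon game exactly. For generic weights, it uses $O(m\tau+mn^2\log(\tau+2))$ operations, whatever the horizon. In the model of Theorem~\ref{thm:main}, its number $N$ of operations therefore satisfies $\Ex[N^\alpha]\le\operatorname{poly}(n,m,\phi)$ for each fixed $0<\alpha<1$.
\end{theorem}

\begin{proof}
Run~\eqref{eq:vi}, and stop if the horizon is reached. For $t=1,2,4,\dots$, perform the following test once $x^{t+2n}$ is known.

For each $v$, find the least period $p_v\le n$ of the $2n$ increments $x_v^{s+1}-x_v^s$ with $t\le s<t+2n$. Reject if there is none. Continue the increments periodically. This defines a sequence $(y^s_v)_{s\ge t}$ with $y_v^t=x_v^t$ and some average increment $\mu_v$. Accept if the following holds at every Max vertex $v$, and the symmetric statement holds at every Min vertex.
\begin{itemize}
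\item The set $U$ of successors $u$ with $\mu_u=\mu_v$ is nonempty, and the least common multiple $p$ of $p_v$ and all $p_u$ with $u\in U$ is at most $n$. The sequence $y$ satisfies~\eqref{eq:vi} at $v$, restricted to $U$, in the steps $t\le s<t+p$.
\item Every other edge $e=(v,u)$ has $\mu_u<\mu_v$, and $w_e+y_u^s\le y_v^{s+1}$ for $t\le s<t+p_up_v$.
\end{itemize}
The test takes $O(mn^2)$ operations. If it accepts, then the checked relations extend to all $s\ge t$ by periodicity and the inequalities between the $\mu_v$. So $y$ satisfies~\eqref{eq:vi}, and $y^s=x^s$ for all $s\ge t$. We can then read off $x^{H-1}$, $x^H$, and the optimal edges.

Now let $t\ge\tau$. The $2n$ increments at $v$ have period $|C_v|$, so $p_v$ exists. A word with periods $p$ and $q$ and length at least $p+q$ also has period $\gcd(p,q)$~\cite{FW}. Hence $p_v$ divides $|C_v|$, and we get $y=x$ and $\mu=\lambda$. By the observation at the start of this subsection, the test accepts. This gives the bound on the number of operations. The moment bound follows by integrating the tail in Theorem~\ref{thm:main}.
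\end{proof}

This is smoothed polynomial complexity in the sense used in~\cite{BV,BCMR}. The table computed by the algorithm answers queries for all horizons at once, so it describes complete optimal strategies.

\section{Lower Tail Bounds}\label{sec:lower}

\subsection{Terminal Payoffs Fixed in Advance}

As in the lower bound of Brunsch et al.~\cite{BCMR}, two nearly tied alternatives produce a tail of order $1/t$, and independent copies amplify it.

\begin{theorem}\label{thm:lower}
For every even $n$ and every $\phi\ge4$, there is an instance with $n$ vertices and $g=0$ such that $\Prob(\tau>t)\ge n\phi/(32t)$ for all integers $t\ge n\phi$. In particular, $\Ex\tau=\infty$.
\end{theorem}

\begin{proof}
Take Max vertices $v$ and $u$, with loops of weights $a$ and $a'$, respectively, and an edge $(v,u)$ of weight $c$. Let $a$ and $a'$ be uniform on $[1-1/\phi,1]$, and let $c$ be uniform on $[0,1/\phi]$. If $a'>a$, then $C_v$ is the loop at $u$, and $x_v^s=\max\{sa,\ c+(s-1)a'\}$ for $s\ge1$.

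Suppose that $0<a'-a\le1/(2t+2)$. Since $a'-c\ge1/2$, we have $x_v^s=sa$ for all $s\le t+1$. So $x_v^{t+1}-x_v^t\ne a'$, and $\tau>t$. This event has probability at least $\phi/(4t+4)\ge\phi/(8t)$. Among $n/2$ independent copies, it occurs at least once with probability at least $1-e^{-n\phi/(16t)}\ge n\phi/(32t)$.
\end{proof}

\subsection{Terminal Payoffs Chosen After the Weights}\label{sec:adaptive}

In Theorem~\ref{thm:main}, the exceptional set of weights depends on $g$. This cannot be avoided. Terminal payoffs can confine the players to any one of exponentially many cycles, and one of these is likely to have almost the optimal mean.

We use a theorem of Lueker~\cite{Lue}: there is a constant $c>0$ such that, for $k$ independent uniform numbers in $[-1,1]$, with probability $1-o(1)$ every point of $[-\frac12,\frac12]$ is within $2^{-ck}$ of the sum of some subset of them.

\begin{theorem}\label{thm:adaptive}
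There are game graphs with $n=5k$ vertices and densities bounded by $\phi=32k^3$ such that, with probability $1-o(1)$ as $k\to\infty$, some $g\in\{0,\frac12,1\}^V$ has transient $2^{\Omega(n)}$.
\end{theorem}

\begin{proof}
The graph contains a cycle $Z$ through vertices $z_0,\dots,z_{2k-1}$, indexed modulo $2k$, which have no other outgoing edges. It also has Max vertices $v_1,\dots,v_k$, indexed modulo $k$, and Min vertices $u_i^0$ and $u_i^1$. For all $i$ and all $j\in\{0,1\}$, there are edges $(v_i,u_i^j)$ and $(u_i^j,v_{i+1})$ and an \emph{exit} $(u_i^j,z_j)$.

Let $\alpha=1/(64k)$. The weights of the edges $(v_i,u_i^1)$ are uniform within distance $\alpha$ of $1/2$. All other weights are uniform within distance $\alpha/k^2$ of $1/2$. Let $\mu$ be the mean of $Z$. We call $w_e-\mu$ the \emph{reduced weight} of $e$. Its absolute value is at most $1/(32k)$.

For $\beta\in\{0,1\}^k$, let $Q_\beta$ be the cycle of length $2k$ through all $v_i$ and all $u_i^{\beta_i}$. Its reduced weight is
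\[
\delta(\beta)=Y+\sum_{i:\,\beta_i=1}X_i,
\]
where $|Y|\le4\alpha/k$ and $X_i$ is the difference in weight between the two paths from $v_i$ to $v_{i+1}$. Condition on all weights except those of the edges $(v_i,u_i^1)$. Then $Y$ is fixed. The numbers $X_i/\alpha$ are independent and uniform on translates of $[-1,1]$ by at most $3/k^2$. Their joint law is thus within total variation distance $O(1/k)$ of the law in Lueker's theorem. We apply the theorem to the point $-Y/\alpha+2\cdot2^{-ck}$. With probability $1-o(1)$, this gives a vector $\beta$ such that $\delta=\delta(\beta)$ satisfies $0<\delta\le2^{-ck}$.

Consider the game from $v_1$ with a horizon of the form $2kq$. A play that takes the exit at $u_i^j$ ends at $z_{j-2i}$. These end vertices are distinct for the $2k$ exits. Give $z_{j-2i}$ the terminal payoff $1$ if $j=\beta_i$, and $0$ otherwise. All vertices outside $Z$ get $1/2$. We claim that
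\begin{equation}\label{eq:slow}
x_{v_1}^{2kq}-2kq\mu=\tfrac12+q\delta\qquad\text{whenever }q\delta\le\tfrac18 .
\end{equation}

The right side is the reduced payoff of the play that stays on $Q_\beta$, and it lies in $[\frac12,\frac58]$. Now consider a play that makes some full rounds of $Q_\beta$ and exits during the next round. The full rounds of $Q_\beta$ contribute between $0$ and $1/8$, and full rounds of $Z$ contribute $0$. There are at most $4k$ other edges. So the reduced weight of the play lies in $[-\frac18,\frac14]$. If Max follows $Q_\beta$ and Min exits, then Max receives a reduced payoff of at least $7/8$. If Max leaves $Q_\beta$, then Min can exit at once and pay at most $1/4$. This proves~\eqref{eq:slow}.

Since Min can always exit, $\lambda_{v_1}\le\mu$. Let $q=\lfloor1/(8\delta)\rfloor-n$ and $\ell=|C_{v_1}|$. If $\tau\le2kq$, then~\eqref{eq:periodic} gives
\[
x_{v_1}^{2k(q+\ell)}-x_{v_1}^{2kq}=2k\ell\lambda_{v_1}\le2k\ell\mu .
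\]
By~\eqref{eq:slow}, the left side is $2k\ell\mu+\ell\delta$, a contradiction. Hence $\tau>2kq=2^{\Omega(n)}$.
\end{proof}

\end{document}
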